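# Scaling-invariant preference learning with kernels and soft margins

Claude

*Autonomous unpublished manuscript*

**Abstract.** A utility function learned from pairwise comparisons by maximising the margin depends on the scales of the features and of the comparisons. Montazery and Wilson characterised the preferences that survive every rescaling for linear utilities and hard margins, and left kernels and soft margins open. We extend their three characterisations to every kernel and to soft margins, and determine the cost of the resulting inferences. With soft margins, dominance under simultaneous rescaling of features and inputs can be decided in polynomial time for all polynomial kernels. For the Gaussian kernel it has an explicit criterion, needing a linear number of arithmetic operations. In contrast, dominance under rescaling of features alone, with either kind of margin, and hard margin dominance under simultaneous rescaling, are complete for the universal theory of the reals. This holds for the Gaussian kernel and for each polynomial kernel of degree at least two. Unless $\mathrm{NP}=\exists\mathbb R$, none of these kernels therefore admits efficiently constructible mixed-integer linear tests like those of the linear case.

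*Keywords:* Preference learning, Preference inference, Kernels, Soft margins

## 1. Introduction

A decision support system often has to rank alternatives from a few comparisons supplied by a user [1]. A common method is to learn a utility function that satisfies the comparisons with maximum margin [2,3]. The ranking obtained depends on the units of the features and on the scale of each comparison. Since these are rarely dictated by the application, it is useful to know which conclusions are independent of them.

Montazery and Wilson [4], building on [5,6], defined three cautious relations for this purpose. They require a preference to hold under all rescalings of the inputs ($\succcurlyeq^{\rm I}$), of the features ($\succcurlyeq^{\rm F}$), or of both ($\succcurlyeq^{\rm I,F}$). Their central results, Theorems 7, 23 and 25 of [4], characterise the corresponding sets of weight vectors, and turn each dominance test into a system of linear constraints with disjunctions. Binary classification is treated similarly in [7]. The results of [4] need a linear utility function and consistent inputs. Computational methods for kernels, and soft margin optimisation, are posed as open directions in Section 10 of [4]. We address both here.

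Giving each feature of a kernel its own scale is standard practice [8]. The complexity of tuning algorithm parameters is studied in [9], and completeness results over the reals for neural networks with uncertain weights appear in [10]. Our lower bounds start from the $\forall\mathbb R$-hardness of polynomial non-negativity. This is due to Ouaknine and Worrell [11] and to Schaefer and Štefankovič [12], and Bläser, Dutta and Jindal [13] proved it for biquadratic forms. The difficulty in our setting is that every feature has a free scale, including any feature introduced by a reduction, so no part of a construction can be held constant.

**Summary of contributions.** Theorem 1 characterises the learned utility functions for an arbitrary kernel and for hard or soft margins. It contains the three characterisations of [4], and follows from standard optimality conditions. The main work is to determine what can be computed from it. Theorem 5 gives efficient tests, and Theorem 13 gives the classification in Table 1. Only the two hard margin entries of the first row come from [4].

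**Table 1.** Complexity of testing dominance.

| Kernel | Hard, $\succcurlyeq^{\rm F}$ | Hard, $\succcurlyeq^{\rm I,F}$ | Soft, $\succcurlyeq^{\rm F}$ | Soft, $\succcurlyeq^{\rm I,F}$ |
|---|---|---|---|---|
| Linear | in coNP | in coNP | in coNP | in P |
| Polynomial, degree $\ge2$ | $\forall\mathbb R$-complete | $\forall\mathbb R$-complete | $\forall\mathbb R$-complete | in P |
| Gaussian | $\forall\mathbb R$-complete | $\forall\mathbb R$-complete | $\forall\mathbb R$-complete | in P |

Section 2 defines the relations, and Section 3 characterises them. Section 4 derives the efficient soft margin tests. Section 5 shows how feature rescaling encodes polynomials, and Section 6 deduces the classification. Section 7 concludes. The remaining technical proofs are in the appendix.

## 2. Preliminaries

We write $\mathbb R_+$ for the strictly positive reals, $\odot$ for the componentwise product, $\mathbf 1$ for the all-ones vector, and $(s)_+$ for $\max(s,0)$. Squares of vectors, and inequalities between vectors, are componentwise.

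The *preference inputs* are a list of pairs $(a_i,b_i)$ of points of $\mathbb R^n$, for $i=1,\dots,m$, where $a_i$ is preferred to $b_i$. Repetitions are allowed. The alternatives to be compared are $\alpha,\beta\in\mathbb R^n$.

### 2.1. Kernels and learned utility functions

A *kernel* is a symmetric positive semidefinite function $K$ on $\mathbb R^n\times\mathbb R^n$; see [14] for background.

**Definition 1** *(Standard kernels).* The *polynomial kernels* are $(c+x\cdot y)^d$, with rational $c\ge0$ and integer $d\ge1$. The *Gaussian kernel* is $\exp(-\|x-y\|^2)$. We call all of these *standard*. Those with $d=1$ are *linear*, and the others are *non-linear*.

A feature rescaling $\tau\in\mathbb R_+^n$ gives the kernel $K_\tau(x,y)=K(\tau\odot x,\tau\odot y)$, with reproducing kernel Hilbert space $H_\tau$. We always write $\theta=\tau^2$. Put
$$\psi_i^\tau=K_\tau(a_i,\cdot)-K_\tau(b_i,\cdot),\qquad G_{ik}(\tau)=\langle\psi_i^\tau,\psi_k^\tau\rangle,\qquad g_i(\tau)=\psi_i^\tau(\alpha)-\psi_i^\tau(\beta).$$
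Then $\langle U,\psi_i^\tau\rangle=U(a_i)-U(b_i)$ for $U\in H_\tau$. Each $G_{ik}$ and $g_i$ is a signed sum of four kernel values.

**Definition 2** *($U_{\tau,t}$).* Let $t\in\mathbb R_+^m$ and $C\in(0,\infty]$. If $C<\infty$ (*soft margin*), $U_{\tau,t}$ is the unique minimiser in $H_\tau$ of
$$\tfrac12\|U\|^2+C\sum_i\bigl(1-t_i(U(a_i)-U(b_i))\bigr)_+ .$$
If $C=\infty$ (*hard margin*), it is the element of least norm with $t_i(U(a_i)-U(b_i))\ge1$ for all $i$.

Thus $t_i$ rescales the $i$th input in the kernel's feature space. For a linear kernel, this amounts to replacing $(a_i,b_i)$ by $(t_ia_i,t_ib_i)$.

For hard margins we assume that the inputs are *consistent*, meaning that the constraints are feasible. For standard kernels this does not depend on $\tau$ or $t$. Soft margins need no such assumption.

### 2.2. The invariant relations

**Definition 3** *(Scenarios and dominance).* Given $K$ and $C$, the sets of *scenarios* are
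$$\mathrm{SI}=\{U_{\mathbf 1,t}:t\in\mathbb R^m_+\},\qquad \mathrm{SF}=\{U_{\tau,\mathbf 1}:\tau\in\mathbb R^n_+\},\qquad \mathrm{SIF}=\{U_{\tau,t}:\tau\in\mathbb R^n_+,\ t\in\mathbb R^m_+\}.$$
We write $\alpha\succcurlyeq^{\rm I}\beta$, $\alpha\succcurlyeq^{\rm F}\beta$ or $\alpha\succcurlyeq^{\rm I,F}\beta$ if $U(\alpha)\ge U(\beta)$ for all $U$ in the respective set.

For a linear kernel and $C=\infty$, these are the relations of [4].

### 2.3. Complexity classes

The class $\exists\mathbb R$ consists of the problems reducible in polynomial time to the real solvability of a Boolean combination of integer polynomial inequalities. Their complements form $\forall\mathbb R$. It is known that $\mathrm{NP}\subseteq\exists\mathbb R\subseteq\mathrm{PSPACE}$ [15]. With a fixed number of variables and bounded degree, solvability can be decided in polynomial time [16].

In our complexity statements the kernel is fixed. The inputs, $\alpha$, $\beta$ and any finite $C$ are rational and given in binary.

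## 3. Characterising the sets of scenarios

Two subsets of the plane describe how the coefficient $r$ of an input can relate to its utility difference $z$.

**Definition 4** *($M_C$ and $N_C$).* Let $M_C$ be the set of $(r,z)\in\mathbb R^2$ such that
$$(z>1,\ r=0)\quad\text{or}\quad(z=1,\ 0\le r\le C)\quad\text{or}\quad(z<1,\ r=C).$$
The last case cannot occur if $C=\infty$. Let $N_\infty=\{(r,z):r\ge0,\ z>0\}$, and for finite $C$ let
$$N_C=\{(r,z):r\ge0,\ z>0,\ rz\le C\}\cup\{(r,z):r>0,\ z\le0\}.$$

**Theorem 1.** *Consider any kernel, any $C\in(0,\infty]$ and any function $U$, and let $z_i=U(a_i)-U(b_i)$.*

(i) *$U\in\mathrm{SF}$ if and only if $U=\sum_ir_i\psi_i^\tau$ for some $\tau\in\mathbb R^n_+$ and some $r$ with $(r_i,z_i)\in M_C$ for all $i$.*

(ii) *$U\in\mathrm{SIF}$ if and only if the same holds with $N_C$ in place of $M_C$.*

(iii) *$U\in\mathrm{SI}$ if and only if the condition in (ii) holds with $\tau=\mathbf 1$.*

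**Proof.** Fix $\tau$ and $t$. Orthogonal projection onto the span of the $\psi_i^\tau$ preserves every $z_i$, so the minimiser lies in this span. There the objective is $\frac12\|U\|^2$ plus a sum of polyhedral convex functions. The subgradient condition says that $U=U_{\tau,t}$ exactly when $U=\sum_ir_i\psi_i^\tau$ with
$$(r_i/t_i,\ t_iz_i)\in M_C\quad\text{for all }i.$$
Taking $t=\mathbf 1$ gives (i).

The $t_i$ can be chosen independently. It therefore remains to show that $(r,z)\in N_C$ if and only if $(r/t,tz)\in M_C$ for some $t>0$. If $z>0$, each case in the definition of $M_C$ implies $r\ge0$ and $rz\le C$. Conversely, these inequalities allow $t=1/z$. If $z\le0$, we need $r=Ct$, which is possible exactly when $C$ is finite and $r>0$. □

Following [4], two vectors *agree on signs* if corresponding components have the same sign in $\{-,0,+\}$.

**Corollary 2.** *For a linear kernel, identify $U(x)=u\cdot x$ with $u$, and let $\lambda_i=a_i-b_i$. Then $u\in\mathrm{SF}$ if and only if $u$ agrees on signs with some $\mu=\sum_ir_i\lambda_i$ such that $(r_i,u\cdot\lambda_i)\in M_C$ for all $i$. Replacing $M_C$ by $N_C$ characterises $\mathrm{SIF}$. Requiring in addition that $u=\mu$ characterises $\mathrm{SI}$.*

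**Proof.** The weight vector of $\sum_ir_i\psi_i^\tau$ is $\theta\odot\mu$. As $\theta$ varies, this ranges over the vectors that agree on signs with $\mu$. □

For $C=\infty$ these are the characterisations in Theorems 23, 25 and 7 of [4]. That paper normalises $t$ to lie in $(0,1]^m$, which replaces $z>0$ by $z\ge1$ in $N_\infty$ and leaves the relations unchanged.

For $U=\sum_ir_i\psi_i^\tau$ we have $z=G(\tau)r$ and $U(\alpha)-U(\beta)=g(\tau)\cdot r$. Theorem 1 thus gives a finite system of constraints, even when $H_\tau$ has infinite dimension.

**Corollary 3.** *We have $\alpha\not\succcurlyeq^{\rm F}\beta$ if and only if there are $\tau\in\mathbb R^n_+$ and $r\in\mathbb R^m$ with*
$$g(\tau)\cdot r<0\quad\text{and}\quad\bigl(r_i,(G(\tau)r)_i\bigr)\in M_C\ \text{ for all }i.$$
*For $\succcurlyeq^{\rm I,F}$, use $N_C$ instead. For $\succcurlyeq^{\rm I}$, use $N_C$ and $\tau=\mathbf 1$.*

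In particular, hard margin dominance for $\succcurlyeq^{\rm I}$ is a linear programming problem once the kernel values are given.

## 4. Rescaling of preference inputs with soft margins

Although $N_C$ has a curved boundary for finite $C$, the relations it defines can be tested one input at a time.

**Theorem 4.** *Consider any kernel and any finite $C$. Then $\alpha\succcurlyeq^{\rm I}\beta$ if and only if $g_i(\mathbf 1)\ge0$ for all $i$. Also, $\alpha\succcurlyeq^{\rm I,F}\beta$ if and only if $g_i(\tau)\ge0$ for all $i$ and all $\tau$. In particular, neither relation depends on $C$.*

**Proof.** Sufficiency follows from Corollary 3, since $r\ge0$. If some $g_i(\tau)$ is negative, choose $r\in\mathbb R^m_+$ with $g(\tau)\cdot r<0$. Replacing $r$ by $\varepsilon r$ multiplies each product $r_k(G(\tau)r)_k$ by $\varepsilon^2$. For small $\varepsilon>0$, all the pairs therefore lie in $N_C$, and dominance fails. □

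For standard kernels we can also deal with the quantifier over $\tau$.

**Theorem 5.** *Let $C$ be finite. Then $\alpha\succcurlyeq^{\rm I,F}\beta$ if and only if every input $(a,b)=(a_i,b_i)$ satisfies the following condition.*

(i) *For a linear kernel: $(a-b)\odot(\alpha-\beta)\ge0$.*

(ii) *For a polynomial kernel: $g_i$, as a polynomial in $\theta$, is non-negative at every $\theta\ge0$ with at most four non-zero components.*

(iii) *For the Gaussian kernel: $(a-b)\odot(\alpha-\beta)\ge0$, and each of the vectors $(b-\alpha)^2$ and $(a-\beta)^2$ is componentwise at least some point of the segment joining $(a-\alpha)^2$ and $(b-\beta)^2$.*

*All three tests take polynomial time. Tests (i) and (iii) use $O(mn)$ arithmetic operations in total.*

**Proof.** By Theorem 4 and continuity, we must decide whether $g_i\ge0$ for all $\theta\ge0$.

(i) Here $g_i=\theta\cdot((a-b)\odot(\alpha-\beta))$.

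(ii) The value of $g_i$ depends only on the inner products of $\theta$ with $a\odot\alpha$, $b\odot\beta$, $b\odot\alpha$ and $a\odot\beta$. By Carathéodory's theorem for cones, any attainable quadruple of inner products is attained by some $\theta\ge0$ with at most four non-zero components. This leaves $O(mn^4)$ problems of degree at most $d$ in at most four variables.

(iii) We first recall a two-term case of weak majorisation [17]. For reals $p\le q$ and $r\le s$,
$$e^{-xp}+e^{-xq}\ge e^{-xr}+e^{-xs}\ \text{ for all }x>0\iff p\le r\ \text{ and }\ p+q\le r+s. \tag{1}$$
Necessity follows by letting $x\to\infty$ and by differentiating at $x=0$. For sufficiency, increase $q$ to $r+s-p$, which does not increase the left side. Now $r,s\in[p,q]$ and $r+s=p+q$, so convexity gives the inequality.

Put $P=(a-\alpha)^2$, $Q=(b-\beta)^2$, $R=(b-\alpha)^2$ and $S=(a-\beta)^2$. Then
$$g_i=e^{-\theta\cdot P}+e^{-\theta\cdot Q}-e^{-\theta\cdot R}-e^{-\theta\cdot S}.$$
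Applying (1) on each ray, $g_i$ is everywhere non-negative if and only if, for all $\theta\ge0$,
$$\theta\cdot(R+S-P-Q)\ge0,\qquad \min(\theta\cdot P,\theta\cdot Q)\le\theta\cdot R,\qquad \min(\theta\cdot P,\theta\cdot Q)\le\theta\cdot S.$$
We have $R+S-P-Q=2(a-b)\odot(\alpha-\beta)$, which deals with the first condition. By the minimax theorem, the second holds for all $\theta\ge0$ exactly when $\gamma P+(1-\gamma)Q\le R$ for some $\gamma\in[0,1]$. This is tested by intersecting $[0,1]$ with $n$ intervals. The third condition is treated in the same way. □

**Example 1.** Take $n=1$, the single input $(1,0)$, and a soft margin. A linear kernel gives $\alpha\succcurlyeq^{\rm I,F}\beta$ whenever $\alpha\ge\beta$. The Gaussian kernel also requires $\min(|1-\alpha|,|\beta|)\le\min(|\alpha|,|1-\beta|)$. It therefore infers that $3/4$ is preferred to $1/4$, but not that $3$ is preferred to $2$.

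## 5. Rescaling of features with non-linear kernels

We now show that the other three problems in Table 1 can express non-negativity of a polynomial. We first build instances whose learned utility differences are sums of explicit terms. Each term has a private feature, and minimising over the private scales leaves a sum with coefficients of our choice.

### 5.1. Mirror instances

**Definition 5** *(Mirror instance).* Take a finite index set $J$, rational vectors $o$ and $v_j$ ($j\in J$) of a common length, and non-zero rationals $q_j$. Assume that $J_+=\{j:q_j>0\}$ and $J_-=\{j:q_j<0\}$ are both non-empty. With $e_j$ the unit vectors of $\mathbb R^J$, put
$$p_j=(v_j,e_j),\qquad\bar p_j=(v_j,-e_j),\qquad\alpha=(o,q),\qquad\beta=(o,-q).$$
The inputs are the pairs $(p_j,\bar p_j)$ for $j\in J_-$, together with the *links* $(p_i,p_j)$ and $(\bar p_j,\bar p_i)$ for all $i\in J_+$ and $j\in J_-$.

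We call the last $|J|$ features *private*, and write $\theta=(\xi,\eta)$, where $\eta$ is the private part. For a standard kernel, define
$$f_j=K_\tau(p_j,\cdot)-K_\tau(\bar p_j,\cdot),\qquad D_j=\|f_j\|^2,\qquad T_j=\frac{f_j(\alpha)}{f_j(p_j)},$$
$$S_\rho(\tau)=\rho\sum_{i\in J_+}T_i+\sum_{j\in J_-}T_j .$$
The instance is *regular* if, for all $\tau$ and $j$, we have $f_j(p_j)>0$ and $T_j$ has the sign of $q_j$.

**Proposition 6.** *A regular mirror instance is consistent. Writing $\Delta(\tau,t)=U_{\tau,t}(\alpha)-U_{\tau,t}(\beta)$, the following hold for each $\tau$.*

(i) *If $C=\infty$, then $\Delta(\tau,\mathbf 1)=S_3(\tau)$.*

(ii) *If $C=\infty$, then $\Delta(\tau,t)\ge0$ for all $t$ if and only if $S_1(\tau)\ge0$.*

(iii) *If $C<\infty$ and $S_3(\tau)\ge0$, then $\Delta(\tau,\mathbf 1)\ge0$.*

(iv) *If $3\sum_j1/D_j\le C<\infty$, then $\Delta(\tau,\mathbf 1)=S_3(\tau)$.*

**Proof.** The kernel $K_\tau$ is unchanged when the same coordinate is negated in both arguments. Negating private coordinate $j$ shows that $f_j$ vanishes at $p_i$ and $\bar p_i$ for $i\ne j$. Hence the $f_j$ are orthogonal.

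Let $\sigma$ negate all private coordinates. Then $f_j\circ\sigma=-f_j$, so $D_j=2f_j(p_j)>0$. On the other hand, $K_\tau(p_j,\cdot)+K_\tau(\bar p_j,\cdot)$ is invariant under $\sigma$. By Theorem 1, every $U_{\tau,t}$ therefore has the form
$$U=\sum_j\frac{s_j}{D_j}f_j+E,\qquad E\circ\sigma=E.$$
Any function of this form satisfies
$$U(p_j)-U(\bar p_j)=s_j,\qquad U(\alpha)-U(\beta)=\sum_js_jT_j. \tag{2}$$
If $E=0$, then also $U(p_j)=s_j/2=-U(\bar p_j)$.

Let $C=\infty$. Give the links scale $1/\varepsilon$, where $\varepsilon>0$, and give the other inputs scale $1$. Every feasible $U$ has $\langle U,f_j\rangle\ge1$ for $j\in J_-$. Adding the constraints along $p_i,p_j,\bar p_j,\bar p_i$ gives $\langle U,f_i\rangle\ge1+2\varepsilon$ for $i\in J_+$. The function with $E=0$ that attains all these bounds is feasible, and it has least norm by Bessel's inequality. So the instance is consistent, and $\Delta=S_{1+2\varepsilon}(\tau)$ for this scaling. Taking $\varepsilon=1$ proves (i). Letting $\varepsilon\to0$ proves necessity in (ii).

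For arbitrary $t$, the same chains give $s_i>s_j>0$ for $i\in J_+$ and $j\in J_-$. With $s^*=\max_{j\in J_-}s_j$, regularity and (2) give $\Delta\ge s^*S_1(\tau)$. This completes (ii).

Now let $C<\infty$ and $t=\mathbf 1$. The map $U\mapsto-U\circ\sigma$ preserves the norm and the total loss. Uniqueness of the minimiser therefore gives $E=0$, and $s$ is the unique minimiser of
$$\sum_{j\in J}\frac{s_j^2}{2D_j}+C\sum_{j\in J_-}(1-s_j)_++C\sum_{i\in J_+,\,j\in J_-}(2-s_i+s_j)_+ . \tag{3}$$
For $i\in J_+$ we have $s_i\ge0$, since otherwise raising $s_i$ to $0$ reduces (3). Similarly, $s_j\le1$ for $j\in J_-$.

Moreover, $s_j>0$ implies $s_i\ge s_j+2$ for all $i\in J_+$. Otherwise, lower $s_j$ slightly. The $(i,j)$ term of the third sum falls by at least as much as the second sum rises, no other term rises, and the first sum falls strictly.

Consequently $s^*=\max(0,\max_{j\in J_-}s_j)$ satisfies $s_i\ge3s^*$ for all $i\in J_+$. By (2), $\Delta\ge s^*S_3(\tau)$, which proves (iii).

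For (iv), put $\mu_{ij}=3/(|J_-|D_i)$ and $\mu_j=1/D_j+\sum_{i\in J_+}\mu_{ij}$. These numbers lie in $[0,C]$ and satisfy
$$\frac3{D_i}-\sum_{j\in J_-}\mu_{ij}=0,\qquad\frac1{D_j}-\mu_j+\sum_{i\in J_+}\mu_{ij}=0.$$
Thus zero is a subgradient of (3) at the point equal to $3$ on $J_+$ and $1$ on $J_-$. Now apply (2). □

### 5.2. The Gaussian kernel

The squares $1,25,49$ form an arithmetic progression. For $\nu\in\{0,1,2\}^k$, let $v^{(\nu)}$ have $l$th component $1$, $5$ or $7$ according as $\nu_l$ is $0$, $1$ or $2$. Then
$$\exp\bigl(-\xi\cdot(v^{(\nu)})^2\bigr)=e^{-\xi\cdot\mathbf 1}\,y^\nu,\qquad\text{where }y_l=e^{-24\xi_l}. \tag{4}$$
As $\xi$ ranges over $\mathbb R^k_+$, the vector $y$ ranges over $(0,1)^k$.

**Proposition 7.** *Let $P=\sum_\nu\kappa_\nu y^\nu$ be a non-zero rational polynomial of degree at most two in each variable, and let $\rho\in\{1,3\}$. For the Gaussian kernel, one can construct in polynomial time a regular mirror instance such that $S_\rho(\tau)\ge0$ for all $\tau$ if and only if $P\ge0$ on $(0,1)^k$.*

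**Proof.** Take $o=0$. Then
$$f_j(p_j)=1-e^{-4\eta_j},\qquad f_j(\alpha)=2e^{-\xi\cdot v_j^2-\eta\cdot q^2-\eta_j}\sinh(2q_j\eta_j).$$
So the instance is regular, and
$$T_j=e^{-\eta\cdot q^2}\,e^{-\xi\cdot v_j^2}\,\omega(q_j,\eta_j),\qquad\text{where }\omega(a,s)=\frac{e^s\sinh(2as)}{\sinh(2s)} .$$
The first factor is positive and common to all $j$.

If $a\ge1/2$, then $\sinh(2as)\ge2a\sinh s$, so $\omega(a,s)\ge ae^s/\cosh s\ge a$. Letting $s\to0$ shows that $\inf_{s>0}\omega(a,s)=a$. Also, $\omega(-1/2,s)=-1/(1+e^{-2s})$, which has infimum $-1$.

Divide $P$ by a positive constant so that all $|\kappa_\nu|\le1$. For each monomial, create one index with $q_j=2+\kappa_\nu/\rho$ and $2\rho$ indices with $q_j=-1/2$. Give all of them $v_j=v^{(\nu)}$. The $\eta_j$ vary independently, so (4) gives
$$\inf_\eta\ e^{\eta\cdot q^2}S_\rho=e^{-\xi\cdot\mathbf 1}\sum_\nu\bigl(\rho(2+\kappa_\nu/\rho)-2\rho\bigr)y^\nu=e^{-\xi\cdot\mathbf 1}P(y).\qquad\square$$

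For this kernel $D_j\to0$ as $\eta_j\to0$, so Proposition 6(iv) is not available. For soft margins we instead use the familiar saturation of support vector coefficients at small $C$ (compare [18]).

**Proposition 8.** *Let $P$ be as in Proposition 7, with integer coefficients, and let $m=\sum_\nu|\kappa_\nu|$. For the Gaussian kernel and $C=1/(4m)$, one can construct, in time polynomial in $m$ and $k$, an instance with $\alpha\succcurlyeq^{\rm F}\beta$ if and only if $P\ge0$ on $(0,1)^k$.*

**Proof.** Use $k+2$ features, with $\theta=(\xi,\eta_1,\eta_2)$, and let $\alpha=(\mathbf 0,0,0)$ and $\beta=(\mathbf 0,0,1)$. For each monomial, include $|\kappa_\nu|$ copies of the input $\bigl((v^{(\nu)},0,0),(v^{(\nu)},1,0)\bigr)$, reversed if $\kappa_\nu<0$.

In Theorem 1(i) we have $0\le r_i\le C$, and all entries of $G$ lie in $[-2,2]$. Hence $z_i\le1/2$, which forces $r_i=C$ for all $i$. By (4),
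$$U_{\tau,\mathbf 1}(\alpha)-U_{\tau,\mathbf 1}(\beta)=C\sum_ig_i(\tau)=C(1-e^{-\eta_1})(1-e^{-\eta_2})e^{-\xi\cdot\mathbf 1}P(y).\qquad\square$$

### 5.3. Polynomial kernels

Fix $K(x,y)=(c+x\cdot y)^d$ with $d\ge2$. Here mirror instances will produce linear combinations of the functions
$$R_z(x)=\left(\frac{1+x\cdot z}{1+2x\cdot z+x\cdot z^2}\right)^{d-1},\qquad x,z\in[0,1]^k.$$
Uniform approximation by such combinations would not preserve non-negativity. We need an error that vanishes to high order at a chosen point.

**Lemma 9.** *Let $k=4$. Given rational $x^*\in[0,1]^4$, rational $\varepsilon>0$ and $\nu\in\mathbb N^4$ with $|\nu|\le6$, one can compute in polynomial time a rational linear combination $E$ of boundedly many $R_z$, with rational $z\in[0,1]^4$, such that*
$$|E(x)-(x-x^*)^\nu|\le\varepsilon\|x-x^*\|_\infty^6\qquad\text{for all }x\in[0,1]^4.$$

We use non-private features numbered $0,\dots,k$, and define $x(\tau),x^*\in\mathbb R^k$ by
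$$x_l(\tau)=\frac{\xi_l}{c+\xi_0+\dots+\xi_k},\qquad x^*_l=\frac1{k+1}\qquad(l=1,\dots,k).$$
The vector $x(\tau)$ ranges over the whole open simplex $\{x\in\mathbb R_+^k:\sum_lx_l<1\}$. To obtain a given $x$, take $s$ large and put $\xi_l=sx_l$ and $\xi_0=s(1-\sum_lx_l)-c$.

**Proposition 10.** *Given a rational quartic form $Q$ in $k\ge4$ variables and $\rho\in\{1,3\}$, one can construct in polynomial time a regular mirror instance with the following properties.*

(i) *If $S_\rho(\tau)<0$, then $Q(x(\tau)-x^*)<0$.*

(ii) *If $Q$ takes a negative value, then there are rescalings $\tau$ with $S_\rho(\tau)<0$ and $\min_jD_j$ arbitrarily large.*

**Proof.** Write $\delta=x-x^*$. Each monomial of $Q(\delta)+\sum_l\delta_l^6$ involves at most four variables, and $R_z$ depends only on the variables in the support of $z$. Apply Lemma 9 to each monomial, taking $\varepsilon$ to be the reciprocal of the sum of the absolute values of the coefficients. This gives $\Phi=\sum_z\kappa_zR_z$ with total error at most $\|\delta\|_\infty^6\le\sum_l\delta_l^6$. Hence, on $[0,1]^k$,
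$$Q(\delta)\le\Phi(x)\le Q(\delta)+2\sum_l\delta_l^6. \tag{5}$$

Take $o=\mathbf 1$, and consider an index $j$ with $v_j=(1,\mathbf 1+z)$, where $z\in[0,1]^k$. Let $A=c+\xi\cdot v_j$ and $B=c+\xi\cdot v_j^2$. Then $0<A\le B\le2A$ and $(A/B)^{d-1}=R_z(x(\tau))$. We have
$$T_j=\frac{(A+q_j\eta_j)^d-(A-q_j\eta_j)^d}{(B+\eta_j)^d-(B-\eta_j)^d}=q_jR_z(x(\tau))\,\frac{H(|q_j|\eta_j/A)}{H(\eta_j/B)}, \tag{6}$$
where
$$H(s)=\frac{(1+s)^d-(1-s)^d}{2ds}.$$
This is an even polynomial with non-negative coefficients and $H(0)=1$. So the instance is regular, and $H$ is non-decreasing on $[0,\infty)$.

The last quotient in (6) is at least $1$ if $q_j\ge1$, and at most $1$ if $q_j=-1/2$. In both cases it tends to $1$ as $\eta_j\to0$. So in both cases
$$\inf_{\eta_j}T_j=q_jR_z(x(\tau)).$$

Let $\kappa=1+\max_z|\kappa_z|$. For each term of $\Phi$, create one index with $q_j=2+\kappa_z/(\rho\kappa)$ and $4\rho$ indices with $q_j=-1/2$. Give all of them $v_j=(1,\mathbf 1+z)$. Then
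$$\inf_\eta S_\rho=\Phi(x(\tau))/\kappa. \tag{7}$$
Together with (5), this proves (i).

If $Q(\delta)<0$, shrink $\delta$ until the right side of (5) is negative and $x^*+\delta$ lies in the open simplex. By (7), some $\tau$ has $S_\rho(\tau)<0$. Now multiply $c+\xi_0$, the other $\xi_l$ and all the $\eta_j$ by a common factor $s>1$; the first of these changes is made by increasing $\xi_0$. By (6), every $T_j$ is unchanged, while every $D_j=2f_j(p_j)$ is multiplied by $s^d$. This proves (ii). □

## 6. Computation of inferences

### 6.1. A hard family of polynomials

An instance of ETR-INV asks whether a system of equations of the forms $x=1$, $x+y=z$ and $xy=1$ has a solution with every variable in $[1/2,2]$. This problem is $\exists\mathbb R$-complete [19, Theorem 7].

The next two lemmas give a variant of the known hardness results [11–13] with the small coefficients that Proposition 8 needs. The first adapts the repeated squaring device of [12, Lemma 2.7]. Let $\varphi_0=\varphi_1=1$ and $\varphi_i=\varphi_{i-1}+\varphi_{i-2}$.

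**Lemma 11.** *For $\ell\ge2$, the polynomial*
$$W_\ell=64\Bigl[(8w_0-1)^2+(8w_1-1)^2+\sum_{i=2}^\ell(w_i-w_{i-1}w_{i-2})^2\Bigr]+16w_\ell^2(w_{\ell-1}^2+w_{\ell-2}^2)-w_\ell^2$$
*is negative somewhere in $(0,1)^{\ell+1}$. At every real point where it is negative, $0<|w_\ell|\le2^{-\varphi_\ell}$.*

**Lemma 12.** *From an ETR-INV instance one can compute in polynomial time an integer polynomial $P$ in $k\ge 4$ variables, of total degree four, of degree at most two in each variable, and with coefficients of polynomially bounded absolute value, such that:*

(i) *if the instance is solvable, then $P$ is negative somewhere in $(0,1)^k$;*

(ii) *otherwise, $P\ge0$ on $\mathbb R^k$.*

### 6.2. Complexity of dominance

**Theorem 13.** *Fix a standard kernel. Soft margin dominance for $\succcurlyeq^{\rm I,F}$ is in P. The following three problems are in coNP if the kernel is linear, and are $\forall\mathbb R$-complete if it is non-linear:*

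(a) *hard margin dominance for $\succcurlyeq^{\rm F}$;*

(b) *hard margin dominance for $\succcurlyeq^{\rm I,F}$;*

(c) *soft margin dominance for $\succcurlyeq^{\rm F}$.*

*For a non-linear polynomial kernel, (c) is $\forall\mathbb R$-complete for each fixed rational $C>0$, even on consistent inputs.*

**Proof.** The first claim is part of Theorem 5.

*Upper bounds.* The sets $M_C$ and $N_\infty$ are defined by Boolean combinations of linear inequalities. For a linear kernel, Corollary 2 therefore expresses non-dominance in (a)–(c) by such a combination in $u$ and $r$. Guessing the disjuncts and solving a linear program puts non-dominance in NP.

For a polynomial kernel, Corollary 3 is an existential sentence of polynomial size. For the Gaussian kernel, let $D$ be a common denominator of all squared coordinate differences of the given points. Substitute $y_l=e^{-\theta_l/D}\in(0,1)$. Each kernel value becomes a monomial in $y$ whose exponents have polynomial bit length. Repeated squaring defines it with polynomially many auxiliary variables. Hence (a)–(c) are in $\forall\mathbb R$.

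*Lower bounds.* Given an ETR-INV instance, compute $P$ by Lemma 12. We construct dominance instances whose answer is yes exactly when the ETR-INV instance is unsolvable.

For the Gaussian kernel, Proposition 7 with $\rho=3$ and Proposition 6(i) do this for (a). Proposition 7 with $\rho=1$ and Proposition 6(ii) do it for (b). Proposition 8 does it for (c).

For a polynomial kernel, let $Q$ be the quartic homogenisation of $P$. It is non-negative exactly when $P$ is non-negative on $\mathbb R^k$. Apply Proposition 10, with $\rho=3$ for (a) and (c), and with $\rho=1$ for (b).

If $Q\ge0$, then $S_\rho\ge0$ everywhere, and dominance holds by Proposition 6(i)–(iii). Otherwise $S_\rho(\tau)<0$ for some $\tau$, and for any given $C$ we may also require $3\sum_j1/D_j\le C$. Dominance then fails by Proposition 6(i), (ii) and (iv). □

Mixed-integer linear feasibility is in NP. So, unless $\mathrm{NP}=\exists\mathbb R$, no polynomial-time translation of non-dominance into that problem exists for (a)–(c) with a non-linear standard kernel. There is also an unconditional limit on methods that search for a rescaling directly.

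**Corollary 14.** *Fix a non-linear polynomial kernel. For each $\ell\ge2$, each of (a)–(c) has an instance of size polynomial in $\ell$ in which dominance fails, but every rational $\tau$ witnessing the failure has bit length $2^{\Omega(\ell)}$.*

**Proof.** Use the construction above with $Q$ the homogenisation of $W_\ell$. By Propositions 6 and 10, a witness $\tau$ has $Q(\delta)<0$ for $\delta=x(\tau)-x^*$. The quartic part of $W_\ell$ is non-negative, so the homogenising coordinate of $\delta$ is non-zero. By Lemma 11, a ratio of two coordinates of $\delta$ is non-zero and has absolute value at most $2^{-\varphi_\ell}$. Its denominator has at least $\varphi_\ell$ bits. But the bit length of this ratio is bounded by a polynomial in that of $\tau$. □

For polynomial kernels, the hardness depends on having many features.

**Proposition 15.** *For a fixed polynomial kernel and a fixed number $n$ of features, (a)–(c) can be decided in polynomial time.*

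## 7. Summary and discussion

The scenario characterisations of [4] extend to all kernels and to soft margins, but the extensions differ greatly in cost. Soft margins with a linear kernel still have mixed-integer linear tests, so inconsistent inputs need not be removed beforehand. If the inputs are rescaled as well, soft margin dominance is tractable for every standard kernel. That relation is very cautious, since by Theorem 4 each input must support the conclusion separately. In the other three cases, even a quadratic kernel makes dominance as hard as an arbitrary universal statement about real polynomials.

Two questions about the Gaussian kernel are not settled here. One is its complexity for a fixed number of features. The other is whether soft margin hardness holds for each fixed $C$, since Proposition 8 lets $C$ depend on the instance. Our results concern worst-case complexity, and the decisiveness of the new relations on real data remains to be tested.

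## Appendix

### Results in Section 5

**Proof of Lemma 9.** Let $\Pi$ be the space of polynomials of degree at most six in four variables. For smooth $f$, let $\|f\|$ be the largest absolute value on $[0,1]^4$ of any partial derivative of order at most six. All implied constants depend only on $d$.

*A basis of $\Pi$.* For $|\mu|\le6$, put $P_\mu(x)=\partial_z^\mu R_z(x)|_{z=0}$. Near $z=0$, the function $R_z(x)$ is a power series in the quantities $x_lz_l$ and $x_lz_l^2$. Any term containing one of the latter has lower degree in $x$ than in $z$. Hence
$$P_\mu(x)=\chi^{(|\mu|)}(0)\,x^\mu+\text{terms of lower degree},\qquad\text{where }\chi(s)=\Bigl(\frac{1+s}{1+2s}\Bigr)^{d-1}.$$
Since $d\ge2$, all coefficients of $\chi(-s)=(1+s+2s^2+4s^3+\cdots)^{d-1}$ are positive. So no derivative of $\chi$ vanishes at $0$, and the $P_\mu$ form a rational basis of $\Pi$.

*Finite differences.* For $0<h\le1/6$, define a linear map $L_h$ on $\Pi$ by
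$$L_hP_\mu=h^{-|\mu|}\sum_{0\le\gamma\le\mu}(-1)^{|\mu-\gamma|}\binom\mu\gamma R_{h\gamma}.$$
This forward difference is an average of $\partial_z^\mu R_z$ over points $z\in[0,6h]^4$. The function $R_z(x)$ is smooth on a neighbourhood of $[0,1]^4\times[0,1]^4$. Therefore
$$\|L_hp-p\|=O(h)\|p\|\qquad\text{for }p\in\Pi.$$

*Exact correction.* Let $\mathcal Tf$ be the Taylor polynomial of $f$ of order six at $x^*$. The operator $\mathcal T$ fixes $\Pi$, and its norm is bounded uniformly in $x^*$. So $\mathcal TL_h$ differs from the identity on $\Pi$ by $O(h)$. For $h$ below a constant, it has an inverse with the same property.

Let $p=(x-x^*)^\nu$, whose norm is bounded by a constant, and put
$$E=L_h(\mathcal TL_h)^{-1}p.$$
Then $\mathcal T(E-p)=0$ and $\|E-p\|=O(h)$. Taylor's theorem gives $|E(x)-p(x)|=O(h)\|x-x^*\|_\infty^6$ on $[0,1]^4$. Take $h$ to be a sufficiently small fixed rational multiple of $\min(\varepsilon,1)$.

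The matrix of $\mathcal TL_h$ has fixed size, and its entries are fixed rational functions of $h$ and $x^*$. Thus $E$ can be computed exactly in polynomial time. □

### Results in Section 6

**Proof of Lemma 11.** At $w_i=8^{-\varphi_i}$ the bracket vanishes, and $W_\ell\le-w_\ell^2/2<0$.

Suppose that $W_\ell<0$, and put $\varepsilon=|w_\ell|$. Then $\varepsilon>0$, and each non-negative summand of $W_\ell$ is less than $\varepsilon^2$. So $|w_{\ell-1}|,|w_{\ell-2}|<1/4$, and each expression squared in the bracket has absolute value less than $\varepsilon/8$. In particular $\varepsilon\le1/16+\varepsilon/8$, so $\varepsilon\le1/14$. It follows that $|w_0|,|w_1|\le1/4$.

Let $B_i=2^{-1-\varphi_i}$. We show by induction that $|w_i|\le\max(B_i,\varepsilon/2)$. This bound is at most $1/4$, and it holds for $i=0,1$. For $i\ge2$ we have $B_{i-1}B_{i-2}=B_i/2$, and so
$$|w_i|\le|w_{i-1}w_{i-2}|+\varepsilon/8\le\max(B_i/2,\varepsilon/8)+\varepsilon/8\le\max(B_i,\varepsilon/4).$$
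Taking $i=\ell$ gives $\varepsilon\le B_\ell$. □

**Proof of Lemma 12.** Replace any equation $xx=1$ by $x=1$, and write each variable $x$ as $4u$. For each $u$, introduce variables $\bar u,v,\bar v$ and the equations
$$u=\bar u,\qquad v=\bar v,\qquad(16u-5)(16\bar u-5)+(16v-5)(16\bar v-5)=9. \tag{8}$$
These can be satisfied exactly when $u\in[1/8,1/2]$, and then all four variables lie in that interval.

Let $F$ be the sum of the squared residuals of all the equations. It has total degree four, degree at most two in each variable, and polynomially bounded coefficients. It has a real zero exactly when the instance is solvable, and all its zeros lie in the open unit cube.

The set $\{F\le1\}$ is compact. Indeed, the first two residuals in (8) bound $u-\bar u$ and $v-\bar v$. The third then bounds $u+\bar u$ and $v+\bar v$, by the identity $4XY=(X+Y)^2-(X-Y)^2$.

We use the following bound [20]. A bounded subset of $\mathbb R^N$, defined by weak sign conditions on two integer polynomials of degree at most five with coefficient bit length at most $b$, lies in a ball about the origin of radius $2^{b\,2^{O(N)}}$.

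If $F$ has no zero, the set defined by $F\le1$ and $yF=1$, with $y$ a new variable, is bounded. The bound then gives $F\ge2^{-2^L}$ everywhere, where $L\geq 1$ is a fixed polynomial in the size of the instance.

Let $P=F+W_{2L}$, using disjoint sets of variables. Lemma 11 gives (i). If $P<0$ at some point, then $W_{2L}<0$ there. Since $W_{2L}\ge-w_{2L}^2$ and $\varphi_{2L}\ge2^L$, we obtain
$$F<w_{2L}^2\le2^{-2\varphi_{2L}}<2^{-2^L}.$$
So $F$ has a zero, which proves (ii). □

**Proof of Proposition 15.** Expand $K_\tau(a,x)=\sum_{|\nu|\le d}c_\nu\theta^\nu a^\nu x^\nu$. The number $N$ of terms is fixed. Put $h_i=(c_\nu(a_i^\nu-b_i^\nu))_\nu\in\mathbb Q^N$. The polynomial $U=\sum_ir_i\psi_i^\tau$ has coefficients $u_\nu=\theta^\nu\mu_\nu$, where $\mu=\sum_ir_ih_i$. Each $z_i$, and $U(\alpha)-U(\beta)$, is a rational linear form in $u$.

For (b), Theorem 1 requires that all $z_i>0$ and that $\mu$ lies in the cone generated by the $h_i$.

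For (a) and (c), enumerate the polynomially many faces of the arrangement of hyperplanes $z_i=1$ in $\mathbb R^N$. On each face, the set of $r$ allowed by $M_C$ is a fixed product of intervals, possibly empty. The corresponding set of $\mu$, if non-empty, is a finitely generated cone or a translated zonotope.

In fixed dimension, inequality descriptions of these sets can be computed in polynomial time. Non-dominance thus reduces to polynomially many systems of bounded degree in the $n+N$ variables $(\theta,\mu)$. □
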